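# Sharp limits for Pareto mean value theorems with Jacobificators and derivatives

Claude

*Autonomous unpublished manuscript*

**Abstract.** A mean value theorem of Yang (1998) gives a point at which the increment of a mapping lies neither above nor below its derivative, or its Jacobificator, in the order defined by the interior of a cone $P$. We examine how far $\operatorname{int}P$ can be replaced by $P\setminus\{0\}$. For Jacobificators of set-valued mappings with compact graph over a segment and singleton end values, the replacement is valid in a Dedekind complete Fréchet lattice if and only if the lattice has a continuous norm. For differentiable functions into $\mathbb R^I$, with the product topology and order, it is valid if and only if $\operatorname{card}I<\min\{\mathfrak r,\mathfrak d\}$, where $\mathfrak r$ and $\mathfrak d$ are the reaping and dominating numbers. Thus the differentiable version holds for countably many criteria, fails for continuum many, and is independent of ZFC for $\aleph_1$ criteria. It holds for every $I$ if the components are also Lipschitz, but can fail if the derivative of each component has a single logarithmic singularity.

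**Key words:** Mean value theorem, Pareto order, Jacobificator, Darboux property, cardinal characteristic

## 1 Introduction

The mean value equality fails for vector-valued functions, and several substitutes are known. McLeod (1965) and Korobkov (2001) represented the increment as a convex combination of derivatives at several points. Jeyakumar and Luc (1998) obtained a convex hull inclusion for approximate Jacobians. Yang (1998) kept a single point and used an ordering cone $P$ instead. For a differentiable function $f$ on $[0,1]$, his conclusion is that

$$f(1)-f(0)-f'(c)\notin \operatorname{int}P\cup(-\operatorname{int}P)\tag{1}$$

for some $c\in(0,1)$. He derived it from a theorem on set-valued mappings, in which a Jacobificator takes the place of the derivative.

Relation (1) corresponds to weak efficiency, and it says nothing when $\operatorname{int}P=\emptyset$. The relation that corresponds to Pareto efficiency is

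$$f(1)-f(0)-f'(c)\notin P_0\cup(-P_0),\qquad P_0:=P\setminus\{0\}.\tag{2}$$

For a family of real criteria that all return to their initial values, (2) says that at some moment either all of them are stationary, or one rises while another falls. If a continuous linear functional is positive on $P_0$, then (2) follows from the scalar theorem, but $\mathbb R^{\mathbb N}$ already has no such functional. The closest earlier result known to us is the Darboux theorem of Korobkov (2000), by which the range of a derivative in a metrizable locally convex space is connected in a weak sense involving closed convex hulls. It implies (2) in such spaces, and we do not claim that case as new.

We prove the following results on the range of validity of the Pareto form.

* For mappings with compact graph over the segment and singleton end values, the Pareto form of the Jacobificator theorem holds in a Dedekind complete Fréchet lattice exactly when the lattice has a continuous norm (Theorem 4.2). In particular, it fails in $\mathbb R^{\mathbb N}$.
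* For differentiable functions and closed pointed convex cones, (2) holds in every Hausdorff locally convex space with a local base of cardinality less than $\min\{\mathfrak r,\mathfrak d\}$ (Corollary 5.1). It fails in $\mathbb R^I$ whenever $\operatorname{card}I\ge\min\{\mathfrak r,\mathfrak d\}$ (Theorem 5.2). The same cardinal is the exact limit for the underlying Darboux theorem.
* For differentiable Lipschitz functions no cardinality restriction is needed (Corollary 5.1). A logarithmic bound on the derivatives is not enough (Proposition 5.1).

Section 2 gives the definitions. Section 3 constructs the functions used in the counterexamples. Jacobificators are treated in Section 4 and derivatives in Section 5.

## 2 Mean value properties

Let $X$ be a real topological vector space. Let $Y$ be a real Hausdorff locally convex space with dual $Y^*$, ordered by a closed convex cone $P$ with $P\cap(-P)=\{0\}$. Note that $P_0+P\subset P_0$. The space $\mathbb R^I$ always carries the product topology and the cone $\mathbb R^I_+$.

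We put $\mathbb N=\{0,1,\dots\}$ and write $|E|$ for Lebesgue measure. We fix an enumeration $O_1,O_2,\dots$ of the nonempty open subintervals of $(0,1)$ with rational endpoints.

**Definition 2.1.** *$Y$ has **property (D)** if every continuous $f:[0,1]\to Y$ that is differentiable on $(0,1)$ satisfies (2) for some $c\in(0,1)$.*

We recall the notions of Yang (1998). Whenever Jacobificators occur, $Y$ is also assumed to be a Dedekind complete vector lattice. Let $F:X\to2^Y$, $x,d\in X$ and $\mu\in F(x)$. The limiting set $Y_F^\mu(x;d)$ consists of all limits

$$\lim_{i\to\infty}\frac{f(x+s_id)-\mu}{s_i},\qquad s_i\downarrow0,$$

where $f$ is a continuous selection of $F$ with $f(x)=\mu$. For single-valued $F$ the superscript is omitted. The sets of minimal and maximal elements of $Y_F^\mu(x;d)$ are denoted by $F_-^\mu(x;d)$ and $F_+^\mu(x;d)$.

A nonempty compact convex set $\mathcal A$ of continuous linear operators from $X$ to $Y$ is a *Jacobificator* of $F$ at $x$ with respect to $\mu$ if, for every $d\in X$, the set $\langle\mathcal A,d\rangle=\{T(d)\mid T\in\mathcal A\}$ is order bounded and

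$$\operatorname{Sup}\langle\mathcal A,d\rangle\in F_-^\mu(x;d)+P,\qquad \operatorname{Inf}\langle\mathcal A,d\rangle\in F_+^\mu(x;d)-P.$$

The choice of operator topology will play no role.

**Definition 2.2.** *$Y$ has **property (J)** if the following holds for every $X$, all distinct $a,b\in X$, and every $F:X\to2^Y$ that has a continuous selection. Suppose that*

*(i) $G=\{(t,\mu)\in[0,1]\times Y\mid\mu\in F(a+t(b-a))\}$ is compact;*

*(ii) $F(a)$ and $F(b)$ are singletons;*

*(iii) a Jacobificator $\partial F(x,\mu)$ is given for every $x\in(a,b)$ and $\mu\in F(x)$.*

*Then there are $c\in(a,b)$ and $\mu\in F(c)$ such that*

$$F(b)-F(a)\notin\big(\operatorname{Sup}\langle\partial F(c,\mu),b-a\rangle+P_0\big)\cup\big(\operatorname{Inf}\langle\partial F(c,\mu),b-a\rangle-P_0\big).\tag{3}$$

*Remark 2.1.* Theorem 5.1 of Yang (1998) has $\operatorname{int}P$ in place of $P_0$. It is stated for compact values, but its proof uses compactness of their union over the segment. We therefore assume (i), which is automatic for continuous single-valued functions. Affine functions show that $P_0$ cannot be enlarged to $P$.

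We need three cardinals; see Blass (2010).

* The *dominating number* $\mathfrak d$ is the least cardinality of a family in $\mathbb N^{\mathbb N}$ such that every element of $\mathbb N^{\mathbb N}$ is eventually bounded above by a member of the family.
* A set $R\subset\mathbb N$ *splits* $S$ if $S\cap R$ and $S\setminus R$ are both infinite. The *reaping number* $\mathfrak r$ is the least cardinality of a family of infinite subsets of $\mathbb N$ such that no single set splits all its members.
* The *ultrafilter number* $\mathfrak u$ is the least cardinality of a base of a nonprincipal ultrafilter on $\mathbb N$.

One has $\mathfrak r\le\mathfrak u$, and Aubrey (2004) proved that $\mathfrak r\ge\min\{\mathfrak u,\mathfrak d\}$. Hence

$$\kappa_0:=\min\{\mathfrak r,\mathfrak d\}=\min\{\mathfrak u,\mathfrak d\}.\tag{4}$$

It is known that $\aleph_1\le\kappa_0\le2^{\aleph_0}$, and that Martin's axiom implies $\kappa_0=2^{\aleph_0}$.

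## 3 Derivatives with prescribed signs

We first construct real functions whose derivatives follow a common pattern of signs.

**Lemma 3.1.** *Let $N\subset[0,1]$ be compact with $|N|>0$. There are a compact set $N'\subset N$ with $|N'|=|N|/2$ and a differentiable function $\psi:\mathbb R\to\mathbb R$ such that $\psi(0)=0$, $0\le\psi'\le1$, $\psi'=0$ outside $N$, and $\psi'=1$ on $N'$.*

*Proof:* We use a theorem of Zahorski (1950); see also Bruckner (1978, Chapter 2). If every point of an $F_\sigma$ set $E$ is a density point of $E$, then there is an approximately continuous function $\varphi$ with $0<\varphi\le1$ on $E$ and $\varphi=0$ elsewhere.

Apply this to an $F_\sigma$ set $E\subset N$ with $|E|=|N|$ that consists of density points of $N$. For large $k$, the set $\{\varphi\ge1/k\}$ has measure greater than $|N|/2$, so it contains a compact set $N'$ of measure $|N|/2$. A bounded approximately continuous function is everywhere the derivative of its integral. Thus $\psi(t)=\int_0^t\min\{1,k\varphi(s)\}\,ds$ has the required properties. □

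**Definition 3.1.** *A set $A\subset[0,1]$ is **thick** if each $A\cap O_k$ contains a compact set of positive measure.*

Thick sets are not assumed to be measurable.

**Lemma 3.2.** *Let $A$ and $B$ be disjoint thick sets, and let $C$ be a nonempty compact set contained in one of them. There is a differentiable $g_C:[0,1]\to\mathbb R$ such that*

$$g_C(0)=g_C(1)=0,\qquad\{g_C'>0\}\subset A,\qquad\{g_C'<0\}\subset B,\qquad |g_C'|=1\ \text{ on }C.$$

*Proof:* Exchanging $A$ and $B$ and changing the sign of the function if necessary, we may assume that $C\subset A$.

Let $\mathcal W$ be the family of maximal closed dyadic intervals $J\subset[0,1]$ with $|J|\le\operatorname{dist}(J,C)^2$. They have disjoint interiors, and their union is $[0,1]\setminus C$. If $t\in J\in\mathcal W$, then the dyadic parent of $J$ violates the defining inequality, so $\operatorname{dist}(t,C)\le\sqrt{2|J|}+2|J|\le4\sqrt{|J|}$. Therefore

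$$\tfrac1{16}\operatorname{dist}(t,C)^2\le|J|\le\operatorname{dist}(t,C)^2,\qquad t\in J\in\mathcal W.\tag{5}$$

In particular, $\mathcal W$ is locally finite in $[0,1]\setminus C$.

For $J=[p,q]\in\mathcal W$, choose a compact set $N_J\subset A\cap(p,q)$ of positive measure, and let $\psi_J$ be given by Lemma 3.1. Define

$$u(t)=p+|J|\,\frac{\psi_J(t)}{\psi_J(q)}\quad(t\in J),\qquad u(t)=t\quad(t\in C).$$

The restriction of $u$ to $J$ maps $J$ onto itself, fixes the endpoints, and is constant near each endpoint. Hence $u$ is differentiable outside $C$, its derivative there vanishes outside $A$, and

$$0\le u'\le2|J|/|N_J|\quad\text{on }J.\tag{6}$$

By (5), $|u(t)-t|\le\operatorname{dist}(t,C)^2$ for all $t$. So $u$ is also differentiable at each point of $C$, with derivative $1$. Moreover, $u(0)=0$ and $u(1)=1$.

Finally, let $\chi$ be the function given by Lemma 3.1 for a compact subset of $B$ of positive measure. Put $g_C=u-\chi/\chi(1)$. □

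The next lemma controls how many of these functions are needed. Its second case adapts the ultrafilter partition of Sierpiński (1938). We use signs of cosines in place of binary digits, so that dyadic rationals are not assigned to both parts.

**Lemma 3.3.** *There is a partition of $[0,1]$ into two thick sets, each of which is a union of at most $\kappa_0$ compact sets.*

*Proof:* By (4), there are two cases.

*Case 1: $\kappa_0=\mathfrak d$.* Choose inductively pairwise disjoint nowhere dense compact sets $N_1,N_2,\dots$ of positive measure with $N_{2k-1}\cup N_{2k}\subset O_k$. Then $A=\bigcup_kN_{2k}$ and $B=[0,1]\setminus A$ are thick, and $A$ is $\sigma$-compact.

The $G_\delta$ set $B$ is a continuous image of $\mathbb N^{\mathbb N}$. That space is the union of the $\mathfrak d$ compact sets $\{\xi\mid\xi\le\phi\}$, where $\phi$ runs over the finite modifications of the members of a smallest dominating family. So $B$ is a union of at most $\mathfrak d$ compact sets.

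*Case 2: $\kappa_0=\mathfrak u$.* Let $\mathcal U$ be a nonprincipal ultrafilter with a base of cardinality $\mathfrak u$. Put $\gamma_n(t)=\cos(2^n\pi t)$ and

$$A^*=\{t\in[0,1]\mid\{n\mid\gamma_n(t)\ge0\}\in\mathcal U\},\qquad B^*=\{t\in[0,1]\mid\{n\mid\gamma_n(t)\le0\}\in\mathcal U\}.$$

If $\gamma_n(t)=0$, then $|\gamma_j(t)|=1$ for all $j>n$. Thus, for each $t$, the two index sets above cover $\mathbb N$ and share at most one element. Exactly one of them belongs to $\mathcal U$, so $A^*$ and $B^*$ partition $[0,1]$. The set $A^*$ is the union of the compact sets $\{t\mid\gamma_n(t)\ge0\text{ for all }n\in U\}$, with $U$ in the base. The same applies to $B^*$ with the opposite sign.

We claim that $A^*\cap O_j$ contains an uncountable compact set for every $j$. Fix $U\in\mathcal U$ with infinite complement, and a closed dyadic interval in $O_j$, of length $2^{-k}$ say. On any dyadic interval of length $2^{-n}$, the function $\gamma_n$ is nonnegative on one closed half and nonpositive on the other. At step $n=k,k+1,\dots$, halve every surviving interval. If $n\in U$, keep only the half on which $\gamma_n\ge0$; otherwise keep both halves.

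The surviving points form a compact subset of $A^*$. It is uncountable, because there are continuum many nested sequences of surviving intervals and at most two of them determine the same point. This proves the claim. The same argument applies to $B^*\cap O_j$.

Each of these countably many compact sets carries a nonatomic probability measure. Let $\nu$ be a convex combination of all these measures with positive weights. Then $\theta(t)=\nu([0,t])$ is a homeomorphism of $[0,1]$, and $|\theta(K)|=\nu(K)$ for compact $K$. The sets $\theta(A^*)$ and $\theta(B^*)$ form the required partition. □

## 4 Jacobificators

A sufficient condition for (J) follows by combining Rolle's argument with the classical construction of a strictly positive functional on a separable space; see Krein and Rutman (1948).

**Theorem 4.1.** *Let $Y$ be a Dedekind complete vector lattice as in Section 2. If $P$ is closed with respect to some continuous norm on $Y$, then $Y$ has property (J). In particular, this holds if $\operatorname{int}P\ne\emptyset$.*

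*Proof:* Let $F$ and $G$ be as in Definition 2.2. Put $w=F(b)-F(a)$ and $d=b-a$. Let $Z$ be the norm-closed linear span of $F([a,b])$. Since $G$ is compact, $Z$ is separable in the norm.

For each $y\in Z\cap P_0$, separation of $-y$ from $P$ gives a linear functional of norm one that is nonnegative on $P$ and positive at $y$. By the Lindelöf property, countably many of these functionals suffice for all such $y$. Summing them with summable positive weights gives $\ell\in Y^*$ with $\ell>0$ on $Z\cap P_0$.

The continuous function $(t,\mu)\mapsto\ell(\mu-F(a)-tw)$ on $G$ vanishes when $t=0$ or $t=1$. So it attains its minimum or its maximum at a point $(t_0,\mu)$ with $0<t_0<1$. Put $c=a+t_0d$ and $\mathcal A=\partial F(c,\mu)$, and let $\sigma\in\{1,-1\}$.

In the case of a minimum, every $z\in Y_F^\mu(c;\sigma d)$ lies in $Z$ and satisfies $\ell(z-\sigma w)\ge0$. Hence $\sigma w-z\notin P_0$. Some such $z$ satisfies $z\le\operatorname{Sup}\langle\mathcal A,\sigma d\rangle$. Since $P_0+P\subset P_0$, it follows that

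$$\sigma w-\operatorname{Sup}\langle\mathcal A,\sigma d\rangle\notin P_0.$$

In the case of a maximum, the same reasoning gives $\operatorname{Inf}\langle\mathcal A,\sigma d\rangle-\sigma w\notin P_0$. In either case, the two values of $\sigma$ together give (3).

Finally, if $e\in\operatorname{int}P$, then $\|y\|=\inf\{r>0\mid-re\le y\le re\}$ is a continuous norm. If $y$ lies in the norm closure of $P$, then $y+re\in P$ for all $r>0$, and so $y\in P$. □

The converse in Fréchet lattices rests on the following example, in which only one component is nonsmooth.

**Lemma 4.1.** *There are a continuous function $f=(f_n)_{n\in\mathbb N}:\mathbb R\to\mathbb R^{\mathbb N}$ and a function $v:(0,1)\to\mathbb R^{\mathbb N}$ such that*

*(i) $f(0)=f(1)=0$, $f_0$ is Lipschitz, and $f_n$ is differentiable on $(0,1)$ for $n\ge1$;*

*(ii) $d\,v(t)\in Y_f(t;d)$ for all $t\in(0,1)$ and $d\in\mathbb R$;*

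*(iii) $v(t)\in P_0\cup(-P_0)$ for all $t\in(0,1)$.*

*Proof:* Put $M_0=\{0,1\}$. Choose inductively nowhere dense compact sets $N_k\subset O_k$, $k\ge1$, with

$$0<|N_k|\le2^{-k}\operatorname{dist}(N_k,M_{k-1}),\qquad M_k:=M_{k-1}\cup N_k.$$

This is possible because $M_{k-1}$ is compact and nowhere dense. Let $\psi_k$ and $N_k'$ be given by Lemma 3.1. The sets

$$A=\bigcup_kN_k',\qquad B=\bigcup_k(N_k\setminus N_k')$$

are disjoint, thick and $\sigma$-compact. Define

$$h(t)=\sum_{j\ge1}\psi_j(t)-t,\qquad r_k(t)=\sum_{j>k}\psi_j(t).$$

Since the $N_j$ are disjoint, $h$ is nonincreasing and $1$-Lipschitz, with $h(0)=0$.

Let $p\in M_k$ and $j>k$. If $\psi_j(s)\ne\psi_j(p)$, then the segment between $p$ and $s$ meets $N_j$, and so $|\psi_j(s)-\psi_j(p)|\le|N_j|\le2^{-j}|s-p|$. Summing over $j$, we obtain

$$|r_k(s)-r_k(p)|\le2^{-k}|s-p|,\qquad p\in M_k,\ s\in[0,1].\tag{7}$$

Suppose that $t\in N_i$. For $k\ge i$, the function $h-r_k$ has derivative $\psi_i'(t)-1$ at $t$. Letting $k\to\infty$ in (7), with $p=t$, shows that $h'(t)$ exists and equals $\psi_i'(t)-1$. Thus $h'=0$ on $A$ and $h'\le0$ on $B$.

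Suppose next that $t\in(0,1)\setminus(A\cup B)$. Let $(p_k,q_k)$ be the component of $[0,1]\setminus M_k$ containing $t$. Then $p_k,q_k\to t$, because $A\cup B$ is dense. The functions $\psi_1,\dots,\psi_k$ are constant on $[p_k,q_k]$. Applying (7) with $s=t$ and $p=p_k,q_k$, we get

$$\frac{h(p_k)-h(t)}{p_k-t}\to-1,\qquad\frac{h(q_k)-h(t)}{q_k-t}\to-1.\tag{8}$$

Let $\chi$ be the function given by Lemma 3.1 for the set $N_1'\subset A$. Put $f_0=h+\lambda\chi$ on $[0,1]$, where $\lambda=-h(1)/\chi(1)\ge0$. Write $A\cup B=\bigcup_{n\ge1}C_n$, with each $C_n$ nonempty, compact, and contained in $A$ or in $B$. Put $f_n=g_{C_n}$, as in Lemma 3.2. Extend all components by zero outside $[0,1]$. Then (i) holds.

Define $v(t)=f'(t)$ on $A\cup B$, and $v(t)=(-1,0,0,\dots)$ elsewhere in $(0,1)$. Outside $A\cup B$ we have $\chi'=0$ and $f_n'=0$ for $n\ge1$, so (8) gives (ii). On $A$ all coordinates of $v(t)$ are nonnegative, and on $B$ all are nonpositive. If $t\in C_n$, the $n$th coordinate is nonzero. This proves (iii). □

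Recall that a *Fréchet lattice* is a vector lattice with a complete Hausdorff topology defined by a sequence of lattice seminorms $\|\cdot\|_0\le\|\cdot\|_1\le\cdots$.

**Theorem 4.2.** *A Dedekind complete Fréchet lattice has property (J) if and only if it admits a continuous norm. If it admits none, then (J) fails for a continuous single-valued function on $X=\mathbb R$ with a singleton Jacobificator at every point of $(0,1)$.*

*Proof:* If there is a continuous norm, then some $\|\cdot\|_n$ is a norm. The positive cone is closed in every lattice norm, so Theorem 4.1 applies.

Otherwise we proceed as in the dichotomy of Bessaga and Pełczyński (1957). Choose $e_n\in P_0$ with $\|e_n\|_n=0$, and define

$$T\xi=\sum_{n\in\mathbb N}\xi_ne_n,\qquad\xi\in\mathbb R^{\mathbb N}.$$

Since $\|e_n\|_j=0$ for $n\ge j$, the series converges and $T$ is continuous. If $\xi\ge0$, then $T\xi\ge\xi_ne_n$ for every $n$. So $T$ maps nonzero nonnegative sequences into $P_0$.

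Take $f$ and $v$ from Lemma 4.1 and put $F=T\circ f$. For $t\in(0,1)$ and $d\in\mathbb R$,

$$Y_F(t;d)=Y_{f_0}(t;d)\,e_0+d\sum_{n\ge1}f_n'(t)e_n.$$

The set $Y_{f_0}(t;d)\subset\mathbb R$ is nonempty and compact, because $f_0$ is Lipschitz. Hence $Y_F(t;d)$ has a least and a greatest element. It also contains $d\,Tv(t)$. Therefore the single operator $d\mapsto d\,Tv(t)$ forms a Jacobificator of $F$ at $t$.

Since $F(0)=F(1)$ and $Tv(t)\in P_0\cup(-P_0)$ for all $t\in(0,1)$, relation (3) with $a=0$ and $b=1$ fails at every $c$. □

**Corollary 4.1.** *$\mathbb R^I$ has property (J) if and only if $I$ is finite. The spaces $L^p_{\mathrm{loc}}(\mathbb R)$, $1\le p\le\infty$, do not have property (J).*

*Proof:* For finite $I$, use Theorem 4.1. Neither $\mathbb R^{\mathbb N}$ nor $L^p_{\mathrm{loc}}(\mathbb R)$ has a continuous norm. For uncountable $I$, add zero components to the example in $\mathbb R^{\mathbb N}$. □

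*Remark 4.1.* The limiting sets in these examples have least and greatest elements. Hence Assumption 2.1 of Yang (1998) and his domination property, Assumption 3.1, do not restore (J).

## 5 Mean value theorem for differentiable functions

For derivatives, the Pareto form survives beyond finitely many criteria. The following lemma takes the place of the Baire category theorem. Its combinatorial step, in which $\mathbb N$ is cut into long blocks that are then divided into two classes, is standard; compare Brendle (1998) and Blass (2010).

**Lemma 5.1.** *Let $K\subset\mathbb R$ be nonempty and compact. For $i=1,2$, let $\mathcal C_i$ be a family of fewer than $\kappa_0$ closed subsets of $K$ such that $K\setminus\bigcup\mathcal C_i$ is dense in $K$. Then $\mathcal C_1\cup\mathcal C_2$ does not cover $K$.*

*Proof:* We may discard empty sets and assume that the two families have no common member. Choose finite sets

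$$D_0^i\subset D_1^i\subset\cdots\subset K\setminus\bigcup\mathcal C_i$$

such that every point of $K$ is within $2^{-n}$ of $D_n^i$. For $C\in\mathcal C_i$, choose an increasing function $\phi_C:\mathbb N\to\mathbb N$ with

$$\phi_C(n)>n,\qquad2^{-\phi_C(n)}<\operatorname{dist}(C,D_n^i).\tag{9}$$

There are fewer than $\mathfrak d$ functions $\phi_C\circ\phi_C$. Hence there is a function $g$ such that, for every $C$, the inequality $g(n)>\phi_C(\phi_C(n))$ holds for infinitely many $n$. We may take $g$ increasing, with $g(n)>n$. Put $n_0=0$, $n_{k+1}=g(n_k)$, and

$$S_C=\{k\mid[n,\phi_C(n)]\subset[n_k,n_{k+1})\text{ for some }n\}.$$

Each $S_C$ is infinite. Indeed, suppose that $g(n)>\phi_C(\phi_C(n))$ and $n_k\le n<n_{k+1}$. If $\phi_C(n)<n_{k+1}$, then $k\in S_C$. Otherwise

$$\phi_C(n_{k+1})\le\phi_C(\phi_C(n))<g(n)\le n_{k+2},$$

and $k+1\in S_C$.

There are fewer than $\mathfrak r$ sets $S_C$, so some $R\subset\mathbb N$ splits them all. For $n_k\le n<n_{k+1}$, put $\varepsilon(n)=1$ if $k\in R$, and $\varepsilon(n)=2$ otherwise.

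Choose $x_0\in D_0^{\varepsilon(0)}$. For $n\ge1$, let $x_n$ be a point of $D_n^{\varepsilon(n)}$ nearest to $x_{n-1}$. Then $|x_n-x_{n-1}|\le2^{-n}$, so $x_n$ converges to some $x\in K$ with $|x-x_n|\le2^{-n}$. Moreover, $x_n=x_{n-1}$ whenever $\varepsilon(n)=\varepsilon(n-1)$.

Let $C\in\mathcal C_i$. Since $R$ splits $S_C$, there is $n$ such that $\varepsilon=i$ on the integers in $[n,\phi_C(n)]$. Thus $x_{\phi_C(n)}=x_n\in D_n^i$, and $\operatorname{dist}(x,D_n^i)\le2^{-\phi_C(n)}$. By (9), $x\notin C$. □

We can now prove a Darboux theorem. For metrizable $Y$ it follows from Korobkov (2000). The nested intervals used under (ii) come from the usual proof that the density topology is connected; see Goffman and Waterman (1961).

**Theorem 5.1.** *Let $Y$ be a Hausdorff locally convex space, let $Q_1,Q_2\subset Y$ be closed and convex, and let $f:(0,1)\to Y$ be differentiable. Suppose that the range of $f'$ is contained in $Q_1\cup Q_2$ and meets both sets. Assume that either*

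*(i) $Y$ has a base of neighbourhoods of $0$ of cardinality less than $\kappa_0$; or*

*(ii) $\ell\circ f$ is locally Lipschitz for every $\ell\in Y^*$.*

*Then $f'(c)\in Q_1\cap Q_2$ for some $c\in(0,1)$.*

*Proof:* Suppose not. Then the nonempty sets $A_i=\{t\mid f'(t)\in Q_i\}$ partition $(0,1)$.

Assume (i), and let $\mathcal V$ be such a base consisting of open sets. For $V\in\mathcal V$ and $k\ge2$, put

$$C(V,k)=\Big\{t\in[1/k,1-1/k]\ \Big|\ \frac{f(t+s)-f(t)}s\notin Q_2+V\text{ for all }0<s<1/k\Big\}.$$

Since $Q_2+V$ is open and $f$ is continuous, this set is compact. On it $f'(t)\notin Q_2+V$, so it is contained in $A_1$.

Conversely, let $t\in A_1$. Then $f'(t)\notin Q_2$, so $(f'(t)+V)\cap(Q_2+V)=\emptyset$ for some $V\in\mathcal V$. Hence $t\in C(V,k)$ for large $k$. As $\kappa_0$ is uncountable, $A_1$ is a union of fewer than $\kappa_0$ compact sets. By symmetry, so is $A_2$.

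Let $E$ be the common boundary of $A_1$ and $A_2$ in $(0,1)$. It is nonempty by connectedness. Each component $J$ of $(0,1)\setminus E$ lies in a single $A_i$. By the scalar mean value theorem and separation, all difference quotients of $f$ on $\overline J\cap(0,1)$ then lie in $Q_i$. So every endpoint of $J$ in $(0,1)$ belongs to $A_i\cap E$.

It follows that $A_i\cap E$ is dense in $E$ for both $i$. Indeed, given $e\in E$, take $t\in A_i$ arbitrarily close to $e$. Either $t\in E$, or the component containing $t$ has an endpoint in the closed segment between $t$ and $e$.

Let $K$ be the closure of $E\cap(\delta,1-\delta)$, with $\delta>0$ so small that $K\ne\emptyset$. Then $A_1\cap K$ and $A_2\cap K$ are complementary dense subsets of $K$. Each is a union of fewer than $\kappa_0$ closed sets. This contradicts Lemma 5.1.

Now assume (ii). Let $E_i$ be a measurable subset of $A_i$ of maximal measure. Take $\ell\in Y^*$ and $\beta\in\mathbb R$ with $\ell\le\beta$ on $Q_2$. The measurable set $\{\ell\circ f'>\beta\}$ is contained in $A_1$, and hence in $E_1$ up to a null set. Therefore, for $[p,q]$ inside a fixed compact subinterval of $(0,1)$,

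$$\ell\Big(\frac{f(q)-f(p)}{q-p}\Big)\le\beta+L\,\frac{|E_1\cap[p,q]|}{q-p},$$

where $L$ bounds $|\ell\circ f'-\beta|$ on that subinterval.

Suppose that closed intervals $J_k$ contain a point $c\in(0,1)$ and that $0<|J_k|\to0$. The difference quotients over $J_k$ converge to $f'(c)$. So the last inequality and separation give

$$\frac{|E_1\cap J_k|}{|J_k|}\to0\quad\Longrightarrow\quad f'(c)\in Q_2.\tag{10}$$

The same holds with the indices $1$ and $2$ exchanged. Since both $A_i$ are nonempty, both $E_i$ have positive measure.

Put $\rho(J)=|E_1\cap J|/|J|$, and choose a closed interval $J_1\subset(0,1)$ with $0<\rho(J_1)<1$. Any interval $J$ with $0<\rho(J)<1$ contains arbitrarily short closed intervals on which $\rho$ takes a prescribed value in $(0,1)$. To see this, slide a short interval from a density point of $E_1$ to a density point of its complement.

We can therefore choose $J_1\supset J_2\supset\cdots$ with $|J_k|\to0$, such that $\rho(J_k)=1/k$ for even $k$ and $\rho(J_k)=1-1/k$ for odd $k\ge3$. Let $c$ be their common point. By (10) along the even indices, $f'(c)\in Q_2$. Since $E_1\cap E_2=\emptyset$, the odd indices give $f'(c)\in Q_1$. This is a contradiction. □

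**Corollary 5.1.** *Let $Y$ and $P$ be as in Section 2. Let $f:[0,1]\to Y$ be continuous, and differentiable on $(0,1)$. Under either (i) or (ii) of Theorem 5.1, relation (2) holds for some $c\in(0,1)$.*

*Proof:* Put $w=f(1)-f(0)$, $Q_1=w+P$ and $Q_2=w-P$. If (2) fails everywhere, then the range of $f'$ lies in $Q_1\cup Q_2$ and misses $Q_1\cap Q_2=\{w\}$. By Theorem 5.1 it meets only one of the two sets, say $Q_1$.

Choose $\ell\in Y^*$, nonnegative on $P$, with $\ell(f'(1/2)-w)>0$. Then $t\mapsto\ell(f(t)-tw)$ is nondecreasing and nonconstant, yet has equal values at $0$ and $1$. This is impossible. □

The cardinal in (i) is exact.

**Theorem 5.2.** *The space $\mathbb R^I$ has property (D) if and only if*

$$\operatorname{card}I<\min\{\mathfrak r,\mathfrak d\}.$$

*Proof:* The space $\mathbb R^I$ has a local base of cardinality at most $\max\{\operatorname{card}I,\aleph_0\}$. So the condition is sufficient by Corollary 5.1.

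Suppose that $\operatorname{card}I\ge\kappa_0$. Take the partition $[0,1]=A\cup B$ from Lemma 3.3. Choose nonempty compact sets $C_i$, $i\in I$, that cover $[0,1]$, each contained in $A$ or in $B$. Repetitions are allowed. With the functions of Lemma 3.2, put

$$f=(g_{C_i})_{i\in I}.$$

Then $f$ is differentiable in the product topology, and $f(0)=f(1)=0$. All coordinates of $f'(t)$ are nonnegative when $t\in A$, and all are nonpositive when $t\in B$. If $t\in C_i$, the $i$th coordinate is nonzero. Thus $f'(t)\in P_0\cup(-P_0)$ for every $t$, and (2) fails everywhere. □

*Remark 5.1.* With $Q_1=P$ and $Q_2=-P$, the same example shows that Theorem 5.1(i) does not extend to local bases of cardinality $\kappa_0$. Also, Corollary 4.1 and Theorem 5.2 show that $\mathbb R^{\mathbb N}$ has property (D) but not property (J).

Theorem 5.2 can be stated as a simultaneous Rolle theorem.

**Corollary 5.2.** *Consider families $\mathcal G$ of differentiable real functions on $[0,1]$ that vanish at both endpoints and satisfy $g'h'\ge0$ for all $g,h\in\mathcal G$. The least cardinality of such a family with no common critical point in $(0,1)$ is $\min\{\mathfrak r,\mathfrak d\}$.*

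*Proof:* The sign condition means that $(g'(t))_{g\in\mathcal G}\in P\cup(-P)$ for all $t$. Under this condition, (2) says that $c$ is a common critical point. Apply Theorem 5.2 and the example in its proof. □

**Corollary 5.3.** *Property (D) holds in $\mathbb R^{\mathbb N}$ and fails in $\mathbb R^{[0,1]}$. If ZFC is consistent, it neither proves nor refutes property (D) for $\mathbb R^{\aleph_1}$.*

*Proof:* The first sentence follows from $\aleph_1\le\kappa_0\le2^{\aleph_0}$. The continuum hypothesis gives $\kappa_0=\aleph_1$, while Martin's axiom with $2^{\aleph_0}>\aleph_1$ gives $\kappa_0>\aleph_1$. Each of these hypotheses is consistent relative to ZFC. □

By Corollary 5.1, a differentiable function from $[0,1]$ into $\mathbb R^I$ with Lipschitz components satisfies (2) at some point, whatever $I$ is. No common Lipschitz constant is needed. Our last result shows that a common bound on the derivatives in each $L^p$, $p<\infty$, cannot replace this hypothesis.

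**Proposition 5.1.** *There are a constant $M$ and a differentiable function $f=(f_x)_{x\in[0,1]}:[0,1]\to\mathbb R^{[0,1]}$ such that (2) fails at every $c\in(0,1)$ and*

$$|f_x'(t)|\le M\log\frac2{|t-x|},\qquad t\ne x.$$

*Proof:* Use terminating binary expansions for dyadic rationals. For $k\ge2$ and $i\in\{0,1\}$, let $R_k^i$ be the set of $t\in[0,1)$ whose binary digits in places $2^k+1,\dots,2^k+k+2$ all equal $i$. These blocks of places are disjoint. Put

$$S_k^i=R_k^i\setminus\bigcup_{j>k}(R_j^0\cup R_j^1),\qquad A=\bigcup_{k\ge2}S_k^0,\qquad B=[0,1]\setminus A.$$

The sets $S_k^i$ are pairwise disjoint, so $S_k^1\subset B$ for all $k$.

Let $J$ be a dyadic interval of length $2^{-n}$, and let $k\ge2$ be least with $2^k\ge n$. Then $2^k\le4(n+1)$. By independence of the digits,

$$\frac{|S_k^i\cap J|}{|J|}\ge2^{-k-2}\Big(1-\sum_{j>k}2^{-j-1}\Big)\ge2^{-k-3}\ge\frac1{32(n+1)}.$$

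Hence $A$ and $B$ are thick. Moreover, in the proof of Lemma 3.2, the sets $N_J$ can be chosen with $|N_J|\ge|J|/(64(n+1))$, whether they lie in $A$ or in $B$.

With this choice, put $f_x=g_{\{x\}}$. Use one fixed function $\chi$ for all $x\in A$, and another for all $x\in B$. As in Theorem 5.2, relation (2) fails everywhere.

Let $t\ne x$ lie in an interval $J\in\mathcal W$ of length $2^{-n}$. By (5), $n\le4+2\log_2(1/|t-x|)$. By (6), $0\le u'(t)\le128(n+1)$. The two functions $\chi/\chi(1)$ have bounded derivatives, so the stated estimate follows. □
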